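\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Packing While Traveling with Small Profits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The knapsack problem is easy if either its weights or its profits are small. The packing while traveling problem (PWT), in which collected items slow down a vehicle on a fixed route, is known to be easy for small weights. We show that it is NP-hard even if all profits equal~$1$ and all items fit into the vehicle. We then classify the problem without capacity constraint for all smooth, increasing, convex and polynomial-time computable functions $t$ that give the travel time per unit distance. The answer depends only on $t''/t'$. If this ratio is constant, there is a dynamic program over profits. If it is non-increasing but not constant, equal profits can be handled exactly with polynomially many operations, whereas profits $1$ and $2$ make the problem NP-hard. In all other cases, unit profits are NP-hard. Our algorithms use exact evaluations of $t$; for rational functions $t$, the algorithm for equal profits runs in polynomial time in the usual sense.
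\end{abstract}

\section{Introduction}

Many planning tasks couple several classical optimisation problems, and it is important to know which properties of a component survive the coupling. The traveling thief problem~\cite{BMB} was designed for such studies. It links a routing problem to a knapsack problem by letting the collected weight reduce the speed of the vehicle. Recent theoretical work has given algorithms for its routing part~\cite{ELNNR} and approximate Pareto sets for profit and travel time~\cite{ELRS}. Its packing part, where the route is fixed and the goal is to maximise profit minus travel cost, is the packing while traveling problem (PWT)~\cite{PN}.

The knapsack problem has two standard dynamic programs, one indexed by weight and one by profit. Neumann, Polyakovskiy, Skutella, Stougie and Wu~\cite{NPSSW} carried the first one over to PWT. By rounding net benefits, they turned it into a fully polynomial time approximation scheme (FPTAS) for the gain over the empty vehicle. They also observed that their scheme works whenever the travel time $t(y)$ per unit distance is increasing and convex in the load $y$.

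We ask what becomes of the second dynamic program. \emph{Is PWT easy when the profits are small?} The simplest case is a carrier who earns the same fee for every parcel and has room for all of them. As far as we know, this question has not been studied. PWT without capacity constraint is NP-hard~\cite[Theorem~1]{PN}, but the reductions in \cite{PN,NPSSW} use large profits and put all items into one city. For one city, PWT is the knapsack problem with a convex weight cost~\cite{AHOV}, and small profits are easy: it suffices to know the lightest set for each total profit. Any hardness for small profits must therefore come from the route.

We show that PWT without capacity constraint is NP-hard for unit profits. Convexity alone does not explain this, because the same problem is solvable in polynomial time for quadratic travel times. The deciding quantity is $\rho=t''/t'$. Table~\ref{tab} gives the classification, under the smoothness and computability assumptions of Section~2. For instance, with equal profits the functions $1+y$ and $1+y^3$ are both easy, while $1+y+y^3$ is hard.

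\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l|l}
\hline
$\rho=t''/t'$ & Examples of $t(y)$ & Equal profits & Small profits\\
\hline
constant & $1+y$, $\exp(y)$ & $O(m^2)$ & $O(mP_\Sigma)$\\
\hline
non-increasing, & $1+y^2$, $1+y^3$ & $O(m^3\log W)$ & NP-hard for\\
not constant & & & profits $1$, $2$\\
\hline
all other cases & $1/(1-y)$, $1+y+y^3$ & NP-hard & NP-hard\\
\hline
\end{tabular}
\caption{PWT without capacity constraint for $m$ items of total integer profit $P_\Sigma$ and total integer weight $W$. Upper bounds count arithmetic operations, comparisons and evaluations of $t$. The original problem has $t(y)=1/(1-y)$.}
\label{tab}
\end{table}

The same table holds if the profit is to be maximised subject to a deadline. This is the fixed-route case of thief orienteering, for which an approximation scheme that may slightly exceed the deadline is known~\cite{BPS}. Our results imply that a strict deadline rules out an FPTAS for every non-constant $\rho$, unless $P=NP$.

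The key to the algorithm for equal profits is a threshold property. For a given item and a given number of items still to be collected, the vehicle should take the item exactly if its load is at most some threshold. An exponentially large table can thus be replaced by $O(m^2)$ numbers. Some ingredients of our proofs are classical. Up to sign, $\rho$ is the Arrow--Pratt coefficient, and describing its monotonicity by concave transformations goes back to Pratt~\cite{Pratt}. Lemma~\ref{lem:slope} uses the usual summation by parts argument for weak majorisation~\cite{MOA}. Our reductions arrange for the second-order term of the travel time to be a half-product, a type of quadratic function whose minimisation is NP-hard~\cite{BB}.

Section~2 defines the problems, and Section~3 contains the two exact algorithms. We prove the hardness results in Section~4 and draw consequences for approximation in Section~5.

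\section{Problem Statement}

We fix a continuous function $t\colon[0,\omega)\to[0,\infty)$, where $0<\omega\le\infty$. Throughout, $t$ is four times continuously differentiable on $(0,\omega)$, with $t'>0$ and $t''\ge0$ there. We write
$$\rho(y)=t''(y)/t'(y)\ge 0 .$$

An instance has items $1,\dots,m$, numbered along the route. Item $j$ has a positive integer profit $p_j$ and a positive rational weight $w_j$. It is followed by a leg of rational length $d_j\ge0$, where $d_m>0$. Items in the same city are separated by legs of length $0$. We set $D_j=\sum_{i\ge j}d_i$ and $Y_j=\sum_{i\le j}w_i$. We require $Y_m<\omega$, and every set of items may be selected. For a set $S$, let $P(S)$ be its profit and $L_i$ the weight of its items among $1,\dots,i$. Its travel time is
\begin{equation}\label{eq:T}
T(S)=\sum_{i=1}^m d_i\,t(L_i)=D_1t(0)+\sum_{j\in S}D_j\bigl(t(L_j)-t(L_j-w_j)\bigr).
\end{equation}
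Given a rational renting rate $R>0$, the problem PWT$(t)$ is to maximise the benefit
$$B(S)=P(S)-R\cdot T(S).$$
Given a rational $H\ge T(\emptyset)$ instead, its \emph{deadline version} is to maximise $P(S)$ subject to $T(S)\le H$. We denote the total profit by $P_\Sigma$. We choose a unit of which all weights are integer multiples, and denote the total weight in this unit by $W$.

In the original problem~\cite{PN,NPSSW}, the speed falls linearly from $v_{\max}$ for the empty vehicle to $v_{\min}$ for the full one. If all items fit, rescaling the weights and $R$ turns this into PWT$(t)$ with $t(y)=1/(1-y)$ and $Y_m\le1-v_{\min}/v_{\max}$, and vice versa.

A binding capacity would make unit profits hard already for $t(y)=1+y$. Item $j$ then contributes $1-RD_jw_j$, and by choosing its position we can make this any rational number in $(0,1)$, which gives the knapsack problem. For this reason we study the problem without capacity. Our hardness results of course remain valid if a capacity is allowed.

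An \emph{operation} is an exact arithmetic operation, a comparison or an evaluation of $t$. If $t$ is a rational function with rational coefficients, all numbers in our algorithms have polynomial length, so each operation takes polynomial time. For the hardness results we assume that $t$ is polynomial-time computable on each compact subinterval of $(0,\omega)$. This means that for rational $y$, the value $t(y)$ can be approximated within $2^{-\ell}$ in time polynomial in $\ell$ and the length of $y$.

\section{Dynamic Programming}

Both algorithms of this section compute a fastest set for every attainable total profit. This solves PWT$(t)$ for every $R$ and the deadline version for every $H$.

We work backwards along the route. Let $1\le j\le m+1$, and suppose that the vehicle reaches item $j$ with load $y\in[0,Y_{j-1}]$ and then collects $S\subseteq\{j,\dots,m\}$. Its loads and its remaining travel time are
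$$L_i=y+\sum_{h\in S,\ h\le i}w_h\qquad\text{and}\qquad T_j(S,y)=\sum_{i=j}^m d_i\,t(L_i).$$

\subsection{A table indexed by profit}

\begin{theorem}\label{thm:const}
If $\rho$ is constant, then PWT$(t)$ and its deadline version can be solved with $O(mP_\Sigma)$ operations.
\end{theorem}

\begin{proof}
Subtracting a constant from $t$ shifts all travel times equally, so let $t(0)=0$. Then $t$ is a multiple of $y$ or of $\exp(\rho y)-1$. In both cases $t(y+x)=t(y)+(1+\mu t(y))\,t(x)$ for a constant $\mu\ge0$. Hence
$$T_j(S,y)=D_jt(y)+(1+\mu t(y))\,T_j(S,0),$$
where $D_{m+1}=0$. The fastest set of a given profit is therefore independent of $y$. Let $F_j(q)$ be the minimum of $T_j(S,0)$ over the sets of profit $q$, or $\infty$ if there is none. Starting from $F_{m+1}(0)=0$, we obtain all entries from
$$F_j(q)=\min\bigl\{F_{j+1}(q),\ D_jt(w_j)+(1+\mu t(w_j))F_{j+1}(q-p_j)\bigr\}.\qedhere$$
\end{proof}

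\subsection{Thresholds for equal profits}

We now assume that all profits are equal and that $\rho$ is non-increasing. Taking the logarithmic derivative shows that, for every $\Delta\ge0$,
\begin{equation}\label{eq:ratio}
t'(x+\Delta)/t'(x)\quad\text{is non-increasing in }x.
\end{equation}
For $0\le k\le m-j+1$, let
$$V_{j,k}(y)=\min\{T_j(S,y)\mid S\subseteq\{j,\dots,m\},\ |S|=k\}.$$
Among the minimisers, we denote by $S_{j,k}(y)$ the one whose indicator vector is lexicographically smallest, and call it \emph{canonical}. Ties are thus resolved by skipping an item. Every tail of a canonical set is canonical for its own size and for the load with which it is reached.

If $S$ is canonical, then
\begin{equation}\label{eq:lighter}
g\in S,\quad e\notin S,\quad g<e\qquad\Longrightarrow\qquad w_g<w_e .
\end{equation}
Otherwise, replacing $g$ by $e$ would increase no load and give a lexicographically smaller set. Dominance rules of this kind appear in~\cite{PN}.

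We prove two statements together by downward induction on $j$.
\begin{itemize}
\item[(I$_j$)] If $y\le y'$ and $k\ge k'$, then for every $i\ge j$ the set $S_{j,k}(y)$ contains at least as many of the items $j,\dots,i$ as $S_{j,k'}(y')$ does.
\item[(II$_j$)] If $k\ge k'$, then $V_{j,k}-V_{j,k'}$ is non-decreasing on $[0,Y_{j-1}]$.
\end{itemize}
The first says that a lighter vehicle with more items to collect never falls behind in the number of items collected. The second says that additional items cost more for a heavier vehicle, even after reoptimising. Both are trivial for $j=m+1$.

\begin{lemma}\label{lem:slope}
Statement {\rm(I$_j$)} implies {\rm(II$_j$)}.
\end{lemma}

\begin{proof}
Both value functions are minima of finitely many Lipschitz functions. It therefore suffices to compare their derivatives at a point $y\in(0,Y_{j-1})$ where both exist. Let $S=S_{j,k}(y)$ and $S'=S_{j,k'}(y)$ have loads $L_i$ and $L'_i$. The function $T_j(S,\cdot)-V_{j,k}$ is non-negative and vanishes at $y$. Thus $V_{j,k}'(y)=\sum_i d_it'(L_i)$, and likewise $V_{j,k'}'(y)=\sum_i d_it'(L'_i)$.

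We claim that
$$Z_i=\sum_{h=j}^i d_h\bigl(t(L_h)-t(L'_h)\bigr)\ge0\qquad\text{for all }i.$$
If $i$ is the first index with $Z_i<0$, then $L_i<L'_i$. Consider the set that follows $S$ up to item $i$ and $S'$ afterwards. It is strictly faster than $S'$ in total over the legs $j,\dots,i$, and it is lighter on all later legs. By (I$_j$), it has at least $k'$ items. Removing surplus items does not slow it down, which contradicts the optimality of $S'$ and proves the claim.

As $\rho$ is non-increasing, all $a,b\in(0,\omega)$, in either order, satisfy
$$t'(b)-t'(a)=\int_a^b\rho(x)t'(x)\,dx\ \ge\ \rho(b)\bigl(t(b)-t(a)\bigr).$$
Summation by parts now gives
\begin{align*}
V'_{j,k}(y)-V'_{j,k'}(y)&\ge\sum_{i=j}^m\rho(L_i)\,d_i\bigl(t(L_i)-t(L'_i)\bigr)\\
&=\rho(L_m)Z_m+\sum_{i=j}^{m-1}\bigl(\rho(L_i)-\rho(L_{i+1})\bigr)Z_i .
\end{align*}
This is non-negative because $L_i\le L_{i+1}$ and $\rho\ge0$.
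\end{proof}

\begin{lemma}\label{lem:ahead}
If {\rm(II$_i$)} holds for all $i>j$, then {\rm(I$_j$)} holds.
\end{lemma}

\begin{proof}
Let $S=S_{j,k}(y)$ and $S'=S_{j,k'}(y')$ have loads $L_i$ and $L'_i$, where $y\le y'$ and $k\ge k'$. Suppose that $f$ is the first item after which $S'$ has collected more items than $S$. We find two items to exchange between the sets.

We have $f\in S'\setminus S$. Before $f$, the two sets have equally many items and $S$ is never behind. In this range we can therefore match the items of $S\setminus S'$ bijectively to later items of $S'\setminus S$. By \eqref{eq:lighter} for $S$, each of the former is lighter than its partner. Hence $L_{f-1}\le L'_{f-1}$.

Since $k\ge k'$, there is an item of $S\setminus S'$ after $f$. Let $e$ be the first one, and let $g\ge f$ be the last item of $S'\setminus S$ before $e$. Then $\Delta=L'_{g-1}-L_{g-1}\ge0$ and
$$L'_i=L_i+\Delta+w_g\qquad(g\le i<e).$$
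By \eqref{eq:lighter} for $S'$, we have $\delta=w_e-w_g>0$. Let $\kappa$ and $\kappa'$ be the numbers of items that $S$ and $S'$ collect after $e$. Up to and including $e$, the set $S'$ has at least as many items as $S$, so $\kappa\ge\kappa'$. We put
$$c=L_{e-1}+w_g\qquad\text{and}\qquad U_h(x)=d_et(x)+V_{e+1,h}(x)\quad(0\le x\le Y_e).$$
Thus $L_e=c+\delta$ and $L'_e=c+\Delta$, and $U_h(x)$ is the least time needed to finish with $h$ further items when leaving $e$ with load $x$.

In $S$, replace $e$ by $g$ and reoptimise the $\kappa$ items after $e$. This cannot be faster, so
\begin{equation}\label{eq:ex1}
\alpha:=\sum_{i=g}^{e-1}d_i\bigl(t(L_i+w_g)-t(L_i)\bigr)\ \ge\ U_\kappa(c+\delta)-U_\kappa(c).
\end{equation}
In $S'$, replace $g$ by $e$ and reoptimise the $\kappa'$ items after $e$. The new set is lexicographically smaller and hence strictly slower, so
\begin{equation}\label{eq:ex2}
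\begin{split}
\alpha'&:=\sum_{i=g}^{e-1}d_i\bigl(t(L_i+\Delta+w_g)-t(L_i+\Delta)\bigr)\\
&<U_{\kappa'}(c+\Delta+\delta)-U_{\kappa'}(c+\Delta).
\end{split}
\end{equation}

Let $q=t'(c+\Delta)/t'(c)$. By \eqref{eq:ratio}, we have $t'(x+\Delta)\ge qt'(x)$ for $x\le c$, and the reverse inequality for $x\ge c$. As $L_i+w_g\le c$ for $i<e$, integration yields
\begin{equation}\label{eq:q}
\alpha'\ge q\alpha,\qquad t(c+\Delta+\delta)-t(c+\Delta)\le q\bigl(t(c+\delta)-t(c)\bigr).
\end{equation}
By \eqref{eq:ratio} again, $t(x+Y)$ is a concave increasing function of $t(x)$ for every fixed $Y\ge0$. Now $U_\kappa$ is a minimum of non-negative combinations of such functions, so $U_\kappa(x)$ is a concave non-decreasing function of $t(x)$. Comparing two of its chords gives
\begin{equation}\label{eq:chord}
0\le\frac{U_\kappa(c+\Delta+\delta)-U_\kappa(c+\Delta)}{t(c+\Delta+\delta)-t(c+\Delta)}\le\frac{U_\kappa(c+\delta)-U_\kappa(c)}{t(c+\delta)-t(c)}.
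\end{equation}
We combine \eqref{eq:ex2} with (II$_{e+1}$), and then apply \eqref{eq:chord}, \eqref{eq:q} and \eqref{eq:ex1}. This gives the contradiction
\begin{align*}
\alpha'&<U_\kappa(c+\Delta+\delta)-U_\kappa(c+\Delta)\\
&\le q\bigl(U_\kappa(c+\delta)-U_\kappa(c)\bigr)\le q\alpha\le\alpha'.\qedhere
\end{align*}
\end{proof}

The two lemmas establish (I$_j$) for all $j$. Taking $k=k'$ and $i=j$, we see that $j\in S_{j,k}(y')$ implies $j\in S_{j,k}(y)$ for all $y\le y'$. The decision on item $j$ is thus described by one threshold $\theta_{j,k}$ for each $k$. Algorithm~\ref{alg} computes these thresholds, using only loads that are multiples of the weight unit.

\begin{algorithm}[ht]
\caption{Exact algorithm for equal profits and non-increasing $\rho$}
\label{alg}
\begin{itemize}
\item To \emph{trace} a state $(j,k,y)$, go through the items $i=j,\dots,m$. If $y\le\theta_{i,k}$, select $i$, add $w_i$ to $y$ and decrease $k$ by one. Return the selected set and its travel time.
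\item For $j=m,\dots,1$, set $\theta_{j,0}=-\infty$ and $\theta_{j,m-j+1}=\infty$, and do the following for $k=1,\dots,m-j$.
\begin{itemize}
\item Find by binary search the largest load $y\in[0,Y_{j-1}]$ with
$$d_jt(y+w_j)+V_{j+1,k-1}(y+w_j)<d_jt(y)+V_{j+1,k}(y),$$
obtaining both values of $V$ by tracing.
\item Set $\theta_{j,k}=y$, or $\theta_{j,k}=-\infty$ if there is no such load.
\end{itemize}
\item Trace $(1,k,0)$ for $k=0,\dots,m$ and return the best feasible set.
\end{itemize}
\end{algorithm}

The inequality in the algorithm holds exactly if $j\in S_{j,k}(y)$, so the binary search is valid. By downward induction on $j$, tracing $(j,k,y)$ returns $S_{j,k}(y)$ and $V_{j,k}(y)$. Each of the $O(m^2)$ thresholds requires $O(\log W)$ traces of $O(m)$ operations. We have proved the following.

\begin{theorem}\label{thm:equal}
If $\rho$ is non-increasing and all profits are equal, then Algorithm~\ref{alg} solves PWT$(t)$ and its deadline version with $O(m^3\log W)$ operations.
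\end{theorem}

\section{Hardness Results}

We now show that neither assumption on $\rho$ in Section~3 can be weakened. Recall that $t$ is polynomial-time computable in this section.

\begin{theorem}\label{thm:unit}
If $\rho'(z)>0$ for some $z\in(0,\omega)$, then PWT$(t)$ and its deadline version are NP-hard even if all profits equal $1$.
\end{theorem}

\begin{theorem}\label{thm:two}
If $\rho'(z)<0$ for some $z\in(0,\omega)$, then PWT$(t)$ and its deadline version are NP-hard even if all profits are $1$ or $2$.
\end{theorem}

Theorems~\ref{thm:const}--\ref{thm:two} together give Table~\ref{tab}. The function $t(y)=1/(1-y)$ has $\rho(y)=2/(1-y)$. Applying Theorem~\ref{thm:unit} with $\omega=1-v_{\min}/v_{\max}$ settles the original problem.

\begin{corollary}
For any fixed rational speeds $v_{\max}>v_{\min}>0$, the original PWT and its deadline version are NP-hard even if all profits equal $1$ and all items together fit into the vehicle.
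\end{corollary}

Both reductions start from an instance with many tied solutions and perturb its weights and positions slightly. The first-order term of the travel time enforces a sequence of binary choices, and the second-order term evaluates them. We describe this common part first.

\subsection{Perturbing an instance with ties}

We reduce from \textsc{Partition}. An instance $I$ consists of positive integers $s_1,\dots,s_n$ and asks for signs $x_i\in\{-1,1\}$ with $\sum_is_ix_i=0$. The problem remains NP-complete if both signs have to occur equally often~\cite[Problem SP12]{GJ}. Adding $n^4\sum_is_i$ to every number enforces this condition. We may therefore assume that $\max_is_i\le(1+n^{-4})\min_is_i$, and also that $n$ exceeds any given constant.

Fix a rational $z$ at which $\rho'$ has the required sign. As $\rho\ge0$ and $\rho'(z)\ne0$, we have $\rho(z)>0$, and hence $t''>0$ near $z$. Constants in $O$ and $\Omega$ depend only on $t$ and $z$. We set
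$$k=2n,\qquad u=z/n^5,\qquad y_r=z+ru,$$
and write $t_r,t'_r,t''_r$ for the values of $t,t',t''$ at $y_r$. For $1\le r\le k+1$, let
$$\tau_r=t_r-t_{r-1},\qquad \rho_r=(t'_r-t'_{r-1})/\tau_r,\qquad\text{and let}\quad\rho_*=t''_k/t'_k .$$
Then $\tau_r=\Theta(u)$ and $\tau_{r+1}-\tau_r=\Omega(u^2)$. The number $\rho_r$ is the mean of $\rho$ over $[y_{r-1},y_r]$ with density proportional to $t'$, so $\rho_r=\rho(y_r-u/2)+O(u^2)$. Since $ku=O(n^{-4})$, it follows that
\begin{equation}\label{eq:rho}
\begin{split}
\rho_{r+1}-\rho_r&=u\rho'(z)\bigl(1+O(n^{-4})\bigr),\\
\rho_*-\rho_k&=u\rho'(z)\bigl(\tfrac12+O(n^{-4})\bigr).
\end{split}
\end{equation}

We call a real number depending on $I$ \emph{computable} if it can be approximated within $2^{-\ell}$ in time polynomial in $|I|$ and $\ell$. The numbers $t_r$ are computable, and so are $t'_r$ and $t''_r$, by difference quotients. All other reals below arise from these by sums, products and divisions by numbers of absolute value at least $2^{-\mathrm{poly}(|I|)}$, in expressions of bounded depth. They are therefore computable too.

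A \emph{design} is a sequence of items $1,\dots,N$ with profits $p_j\in\{1,2\}$ of sum $2k$, together with computable numbers $\delta_1,\dots,\delta_N$ and $\xi_1\ge\dots\ge\xi_N$. The $\delta_j$ will perturb the weights and the $\xi_j$ the positions. The items are divided into consecutive \emph{blocks}, and each block is partitioned into two \emph{options} $+$ and $-$ of equal profit. A sign vector $\sigma$ selects one option from each block and so defines a set $S_\sigma$ of profit $k$. We call these sets \emph{regular}.

For any set $S$ of profit $k$, let $r_j=P(S\cap\{1,\dots,j\})$ and
\begin{align*}
E(S)&=\sum_{j\in S}\Bigl(t'_k\delta_j+\xi_j\bigl(t_{r_j}-t_{r_j-p_j}\bigr)\Bigr),\\
\beta_j&=t''_k\delta_j+\xi_j\bigl(t'_{r_j}-t'_{r_j-p_j}\bigr)\qquad(j\in S).
\end{align*}
The design is \emph{balanced} if $E$ takes a common value on the regular sets and exceeds it by at least $1$ on all other sets of profit $k$.

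The numbers $r_j$ and $\beta_j$ are the same in all regular sets containing $j$. For block $h$, let $2a_h$ be the sum of the $\delta_j$ in option $+$ minus the sum in option $-$. Define $2b_h$ in the same way from the $\beta_j$, and let
$$Q(\sigma)=\sum_{h<l}a_hb_l\,\sigma_h\sigma_l .$$

\begin{lemma}\label{lem:design}
Suppose that from $I$ we can construct in polynomial time a balanced design and a computable number $Q_0$ such that $\min Q=Q_0$ if $I$ has answer YES, and $\min Q\ge Q_0+\frac12$ otherwise. Then \textsc{Partition} reduces to PWT$(t)$ and to its deadline version. The instances consist of the items of the design and further items of profit $1$.
\end{lemma}

\begin{proof}
Let $\eta=2^{-\pi(|I|)}$ for a sufficiently large polynomial $\pi$. The notation $O^*$ hides factors $2^{\mathrm{poly}(|I|)}$ that do not depend on $\eta$. Item $j$ of the design receives the weight and remaining distance
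$$w_j=p_ju+\eta\delta_j+\eta^2\zeta_j,\qquad D_j=1+\eta\xi_j,$$
where the computable numbers $\zeta_j$ are chosen below, independently of $\eta$. In front of item $1$, in the same city, we put $2n^5$ \emph{ballast} items of profit $1$ and weight $u/2$. Their total weight is $z$. All weights are positive, the $D_j$ are positive and non-increasing, and the total weight is $z+2ku+O^*(\eta)<\omega$. Let $K=2n^5+k$, and choose a rational $R$ of polynomial length with $1/R$ in the middle third of $[\tau_k,\tau_{k+1}]$.

Call a set \emph{full} if it has profit $K$ and contains all the ballast. We first exclude the other sets. Every set $A$ has $T(A)=t(w^\circ)+O^*(\eta)$, where $w^\circ$ is its weight for $\eta=0$. If $A$ has profit $p$, then
$$w^\circ\ge f(p):=\max\{pu/2,\ z+(p-2n^5)u\}.$$
The sequence $t(f(p))$ is convex, and its increments just before and just after $p=K$ are $\tau_k$ and $\tau_{k+1}$. Hence $p/R-t(f(p))$ has its maximum at $p=K$, with a margin of $\Omega(u^2)$. A set of profit $K$ that misses a ballast item has $w^\circ\ge y_k+u/2$. Therefore
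\begin{equation}\label{eq:zero}
B(A)/R\le K/R-t_k-\Omega(u^2)\qquad\text{if $A$ is not full.}
\end{equation}

Now let $A$ be full, and let $S$ be its set of design items. By \eqref{eq:T},
$$T(A)=t(L_N)+\eta\xi_1t_0+\eta\sum_{j\in S}\xi_j\bigl(t(L_j)-t(L_j-w_j)\bigr),$$
where $L_j=y_{r_j}+\sum_{i\in S,\,i\le j}(\eta\delta_i+\eta^2\zeta_i)$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
T(A)=t_k+\eta\bigl(\xi_1t_0+E(S)\bigr)+\eta^2\Bigl(G(S)+t'_k\sum_{j\in S}\zeta_j\Bigr)+O^*(\eta^3)
\end{equation}
with
$$G(S)=\sum_{j\in S}\bigl(\tfrac12t''_k\delta_j^2+\xi_jt'_{r_j}\delta_j\bigr)+\sum_{i,j\in S,\ i<j}\delta_i\beta_j .$$
For $S=S_\sigma$, the pairs with $i$ in block $h$ and $j$ in block $l>h$ contribute $(\bar a_h+a_h\sigma_h)(\bar b_l+b_l\sigma_l)$, where $\bar a_h$ and $\bar b_l$ do not depend on $\sigma$. Every other term depends on only one sign. Thus
$$G(S_\sigma)=\lambda_0+\sum_{h\ge1}\lambda_h\sigma_h+Q(\sigma)$$
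for computable $\lambda_0,\lambda_1,\dots$. We set $\zeta_j=-2\lambda_h/t'_k$ for one item $j$ in option $+$ of each block $h$, and $\zeta_j=0$ for all other items. This cancels the linear terms. As $E$ is constant on the regular sets, there is a computable $C$ such that
\begin{equation}\label{eq:second}
T(A)=C+\eta^2Q(\sigma)+O^*(\eta^3)\qquad\text{if }S=S_\sigma .
\end{equation}

Let $H=C+\eta^2(Q_0+\frac14)$, so that $H=t_k+O^*(\eta)$. If $I$ has answer YES, then \eqref{eq:second} gives a set with $P(A)=K$ and $T(A)<H$, and hence with $B(A)>K-RH$.

If $I$ has answer NO, then every set has $B(A)<K-RH$. For sets that are not full, this follows from \eqref{eq:zero}. For full sets with $S$ not regular, \eqref{eq:taylor} and balance give $T(A)\ge H+\eta-O^*(\eta^2)$. For regular $S$, it follows from \eqref{eq:second}. In particular, no set has both $P(A)\ge K$ and $T(A)\le H$.

All these strict inequalities hold with a margin of at least $\eta^2/5$, measured in travel time. They are preserved when the weights, the leg lengths and $H$ are replaced by non-negative rational approximations with error at most $\eta^3$. The rounded instance can be computed in polynomial time.
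\end{proof}

\subsection{Unit profits}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Put $c_r=t'_k(\rho_*-\rho_r)$ for $1\le r\le k$, and $c_{k+1}=0$. Let $\gamma_r=c_r-c_{r+1}$ and $\gamma=u\,t'(z)\rho'(z)>0$. By \eqref{eq:rho}, we have $c_r=O(n^{-4})$ and
\begin{equation}\label{eq:gamma}
\gamma_r=\gamma\bigl(1+O(n^{-4})\bigr)\quad(r<k),\qquad\gamma_k=\gamma\bigl(\tfrac12+O(n^{-4})\bigr).
\end{equation}
For $1\le i\le n$, we define
$$a_{2i-1}=\frac{s_i(1-c_{2i})}{\gamma_{2i-1}},\qquad a_{2i}=-\frac{s_i(1-c_{2i-1})}{\gamma_{2i-1}} .$$
These numbers satisfy
\begin{equation}\label{eq:pair}
a_{2i-1}+a_{2i}=s_i,\qquad c_{2i-1}a_{2i-1}+c_{2i}a_{2i}=s_i .
\end{equation}

Let $\Lambda\ge4\max_r|a_r|$ be an integer. Let $\phi$ be the continuous piecewise linear function with $\phi(0)=0$ and slope $-t'_k/\tau_r$ on $J_r=[(r-1)\Lambda,r\Lambda]$, $1\le r\le k$. The design has $k$ blocks. Each of the two options of block $r$ is one item of profit $1$, with
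$$\delta=(r-\tfrac12)\Lambda\pm a_r\qquad\text{and}\qquad\xi=\phi(\delta).$$
We order the items by increasing $\delta$, so $\xi$ is decreasing.

To check balance, consider any set of $k$ items. Its $r$-th item contributes $t'_k\delta+\tau_r\phi(\delta)$ to $E$. As a function of $\delta$, this expression has slope $t'_k(1-\tau_r/\tau_h)$ on $J_h$. The slope is zero for $h=r$, at most $-\Omega(u)$ for $h<r$, and at least $\Omega(u)$ for $h>r$. Both items of block $r$ therefore minimise the contribution, and every other item exceeds the minimum by $\Omega(u\Lambda)$. A sufficiently large $\Lambda$ of polynomial length makes the design balanced.

In block $r$, half the difference of the $\delta$-values is indeed $a_r$, and
$$b_r=t''_ka_r-\frac{t'_k}{\tau_r}\,a_r\,(t'_r-t'_{r-1})=c_ra_r .$$
Since $c_l=\sum_{r\ge l}\gamma_r$, we obtain
\begin{equation}\label{eq:squares}
2Q(\sigma)+\sum_{r=1}^kc_ra_r^2=\sum_{r=1}^k\gamma_r\Bigl(\sum_{h\le r}a_h\sigma_h\Bigr)^2 .
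\end{equation}

Call $\sigma$ \emph{paired} if $\sigma_{2i-1}=\sigma_{2i}$ for all $i$. We show that every minimiser of $Q$ is paired. The $s_i$ are nearly equal, so $a_h=(-1)^{h+1}a\,(1+O(n^{-4}))$ with $a=s_1/\gamma$. Put $X_r=\sum_{h\le r}(-1)^{h+1}\sigma_h$. Then $\sum_{h\le r}a_h\sigma_h=a\,(X_r+O(n^{-3}))$ and $|X_r|\le2n$. By \eqref{eq:gamma}, the right-hand side of \eqref{eq:squares} equals
$$\gamma a^2\Bigl(\sum_{r<k}X_r^2+\tfrac12X_k^2+O(1/n)\Bigr).$$
If $\sigma$ is paired, then $X_r=0$ for even $r$ and $X_r=\pm1$ for odd $r$, so the bracket is $n+O(1/n)$. Otherwise $X_r=\pm2$ for some even $r$, while still $X_r^2\ge1$ for all odd $r$. The bracket is then at least $n+2-O(1/n)$. This proves the claim for large $n$.

For paired $\sigma$, write $x_i=\sigma_{2i}$. By \eqref{eq:pair},
$$Q(\sigma)=\sum_ic_{2i}a_{2i-1}a_{2i}+\sum_{i<l}s_is_lx_ix_l=Q_0+\tfrac12\Bigl(\sum_is_ix_i\Bigr)^2,$$
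where $Q_0=\sum_i(c_{2i}a_{2i-1}a_{2i}-s_i^2/2)$. Lemma~\ref{lem:design} completes the proof.
\end{proof}

\subsection{Profits 1 and 2}

If $\rho$ decreases, the coefficients $\gamma_r$ in \eqref{eq:squares} are negative and the construction fails, in line with Theorem~\ref{thm:equal}. A second profit value allows a different choice, between one item and two items of half its profit placed on either side of it.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:rho}, we have $\rho_1>\dots>\rho_k>\rho_*$. The following numbers are therefore positive for $1\le i\le n$:
$$X_i=\frac{2s_i\bigl(1+t'_k(\rho_{2i}-\rho_*)\bigr)}{\rho_{2i-1}-\rho_{2i}},\qquad g_i=\frac{X_i}{\tau_{2i-1}},\qquad g'_i=\frac{X_i+2t'_ks_i}{\tau_{2i}} .$$
The design has $n$ blocks, each consisting of three items with profits $1,2,1$ in this order. The two outer items form option $+$, and the middle item forms option $-$. Let $\Lambda$ be a large integer. We define the $\xi_j$ by $\xi_{3n}=0$ and
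$$\xi_{3i-2}-\xi_{3i-1}=g_i,\qquad\xi_{3i-1}-\xi_{3i}=g'_i,\qquad\xi_{3i}-\xi_{3i+1}=\Lambda\quad(i<n).$$
For an item $j$ in block $i$, we set
$$\delta_j=-p_j\frac{\Lambda u}{t'_k}\sum_{h=i}^{n-1}t'_{2h}+\begin{cases}2s_i&\text{if }j=3i-2,\\0&\text{otherwise.}\end{cases}$$

For a set $S$ of profit $k$, summation by parts gives
\begin{equation}\label{eq:legs}
E(S)=t'_k\sum_{j\in S}\delta_j+\sum_{j=1}^{3n-1}(\xi_j-\xi_{j+1})(t_{r_j}-t_0).
\end{equation}
The terms that contain $\Lambda$ add up to
$$\Lambda\sum_{h=1}^{n-1}\bigl(t_{r_{3h}}-t_0-u\,t'_{2h}\,r_{3h}\bigr).$$
As $t''>0$ near $z$, the $h$-th summand is minimised by $r_{3h}=2h$, with a margin of $\Omega(u^2)$. The sets that attain all these minima are exactly the regular ones. The other terms of \eqref{eq:legs} are bounded by $2^{\mathrm{poly}(|I|)}$ independently of $\Lambda$. For a suitable $\Lambda$ of polynomial length, every non-regular set thus exceeds every regular set by at least $1$. Switching block $i$ of a regular set from $-$ to $+$ changes \eqref{eq:legs} by
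$$2t'_ks_i+g_i\tau_{2i-1}-g'_i\tau_{2i}=0 .$$
Hence the design is balanced.

The terms of the $\delta_j$ that contain $\Lambda$ have the same sum in both options of a block, so $a_i=s_i$. Moreover,
\begin{align*}
2b_i&=2t''_ks_i+g_i(t'_{2i-1}-t'_{2i-2})-g'_i(t'_{2i}-t'_{2i-1})\\
&=2t'_k\rho_*s_i+X_i\rho_{2i-1}-(X_i+2t'_ks_i)\rho_{2i}=2s_i .
\end{align*}
It follows that $Q(\sigma)=Q_0+\frac12(\sum_is_i\sigma_i)^2$ with $Q_0=-\frac12\sum_is_i^2$, and Lemma~\ref{lem:design} applies.
\end{proof}

\section{Approximation Algorithms}

Our reductions produce exponentially small differences in benefit, so they are compatible with the FPTAS of~\cite{NPSSW}. Under a deadline, however, a tiny difference in time can cost a whole unit of profit.

\begin{corollary}
If $\rho$ is constant, the deadline version can be approximated within a factor $1-\epsilon$ with $O(m^3/\epsilon)$ operations. If $\rho$ is not constant and $t$ is polynomial-time computable, the deadline version has no FPTAS unless $P=NP$.
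\end{corollary}

\begin{proof}
For constant $\rho$, we use profit scaling as for the knapsack problem~\cite{IK}. Discard the items that violate the deadline on their own. The largest remaining profit $p$ is at most the optimum. Round all profits down to multiples of $\epsilon p/m$, drop the items rounded to zero, and apply Theorem~\ref{thm:const}. The scaled profits sum to at most $m^2/\epsilon$, and the loss is at most $\epsilon p$.

Otherwise Theorem~\ref{thm:unit} or Theorem~\ref{thm:two} applies. The optimum of its instances is an integer of size at most $2m$, so an FPTAS with $\epsilon=1/(2m+1)$ would solve them exactly.
\end{proof}

For unit profits, the loss of one item that Theorem~\ref{thm:unit} forces is all that has to be conceded. This follows by combining the dominance argument of~\cite{NPSSW} with the removal of one item.

\begin{theorem}
Let $t$ be as in Section~2, and consider the deadline version with unit profits and optimum $OPT$. A feasible set of at least $OPT-1$ items can be found with a number of operations polynomial in $m$.
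\end{theorem}

\begin{proof}
We may assume that $H'=H-T(\emptyset)>0$. Call the term of item $j$ in the last sum of \eqref{eq:T} its \emph{delay}. By convexity, the delay is non-decreasing in the weight collected before $j$. We round delays up to multiples of $H'/m^2$ and process the items in route order. For each cardinality and each rounded total delay of at most $(1+1/m)H'$, we keep a lightest set among those generated. This gives $O(m^3)$ sets per item.

By induction, each prefix of an optimal set is matched by a stored set of the same cardinality, no larger weight and no larger rounded delay. A largest final set thus has at least $OPT$ items and total delay at most $(1+1/m)H'$. If it is not empty, remove its item of largest delay. No other delay increases, so the total drops to at most $(1-1/m)(1+1/m)H'\le H'$.
\end{proof}

\section{Conclusion}

Of the two pseudo-polynomial algorithms for the knapsack problem, only the one over weights extends to the original packing while traveling problem, unless $P=NP$. For smooth convex travel times and no capacity constraint, the complexity of small profits is determined by $t''/t'$. A table over profits works for affine and exponential travel times. Load thresholds solve the case of equal profits whenever $t''/t'$ is non-increasing. Our reductions show that neither class can be enlarged among polynomial-time computable functions, again unless $P=NP$. We leave open whether the factor $\log W$ in Theorem~\ref{thm:equal} can be removed.

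\end{document}
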